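# Timely Persuasion with Opposing Senders and Many Sources: How Hard Is It to Tell When Competition Helps?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two senders with opposite interests can compete for a receiver's estimate of a binary Markov source through the rates of their truthful reports. Gundogan and Bastopcu studied one source, Poisson reporting, and a receiver that either holds the last report or ignores all reports. They showed that two explicit budget thresholds decide whether the leading sender intervenes and whether the receiver benefits. We show that this description breaks down when the budgets are shared among $n$ sources, even if the receiver weights the two states equally. For such a receiver, the follower budgets at which intervention can pay form $2^{\Theta(n)}$ disjoint intervals in the worst case. It is $\Sigma_2^p$-hard to distinguish a receiver gain of zero in every exact equilibrium from a gain of at least an absolute constant in every exact equilibrium, even with an arbitrarily large leader budget. We also classify the problem of distinguishing optimal silence from an intervention that raises the leader's total payoff by $\varepsilon$. It is $\Sigma_2^p$-complete when $\varepsilon$ is given in binary, NP-complete when $\varepsilon=n^{-\delta}$ for any fixed $\delta>0$, and solvable in polynomial time for any fixed $\varepsilon>1$.

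## I. Introduction

A sender that wants a receiver to hold a particular estimate can report favorable states often and unfavorable states rarely. It must still supply enough unfavorable reports to keep the receiver listening. A rival that supplies those reports therefore corrects the estimate, but it also pays the first sender's cost of entry. When the senders report on several sources, the budget released at one source can be spent at another, and the rival's decisions become coupled. We ask two questions. Can the decision to intervene still be described by a few budget thresholds? If not, can one efficiently decide whether the receiver benefits?

We study these questions in the game of Gundogan and Bastopcu [1]. A leader that prefers the estimate $0$ commits to state-dependent Poisson reporting rates, and a follower that prefers the estimate $1$ then does the same. The receiver chooses between a zero-order-hold (ZOH) estimator and its default estimate $0$. For one source, [1] shows that intervention is strictly profitable exactly when $R_1>R_1^{\rm crit}$ and $R_2>R_2^{\rm crit}(R_1)$, where $R_1$ and $R_2$ are the follower's and leader's budgets. In that case the receiver strictly gains. The extension to heterogeneous sources is left open there. Without a rival, the multi-source problem is solved in [2] by a branch-and-bound method with exponential worst-case cost. All our results concern this architecture, with deterministic commitments.

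Within Bayesian persuasion [3], the effect of competition on disclosure has been studied under simultaneous [4] and sequential [5] commitment. Hossain *et al.* [6] prove that best responses and equilibria are hard to compute for senders that design general signals. In our setting, the sources are binary and independent, the preferences are the same at every source, and only two scalar budgets link the sources.

In bilevel optimization, the closest problem is knapsack interdiction. Caprara *et al.* [7] prove that it is $\Sigma_2^p$-complete, and NP-complete under unary encoding. Approximation algorithms appear in [7]–[9]. We borrow the encoding of vertex cover by distinct pairwise sums from [7]. We also use the standard device of dualizing the follower's relaxation, as in [9]. The known lower bounds do not transfer directly, because our leader cannot delete a source and every payoff curve is dictated by a Markov chain. Moreover, knapsack interdiction is trivial when the leader's budget is large, whereas our main lower bounds persist in that regime.

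We answer both questions negatively, the second unless $\mathrm P=\mathrm{NP}$. We first construct sources on which the leader's problem is to leave the follower with a budget that it cannot spend exactly (Theorem 1). With equal state weights, this yields $2^{n-4}$ separate ranges of follower budgets in which competition helps (Theorem 2). It also yields $\Sigma_2^p$-hardness of the receiver's exact equilibrium gain, with a constant gap (Theorem 3). The senders' stakes in these instances are exponentially small, so we then study the leader's problem at coarser accuracy (Theorem 4). It remains NP-hard at accuracy $n^{-\delta}$, even when every source is within one percent of the numerical example of [1]. In contrast, a total error arbitrarily close to $1$, on a payoff scale of $n$, is achievable in polynomial time.

## II. System Model and Problem Formulation

There are $n$ independent binary continuous-time Markov sources. Source $i$ moves from $0$ to $1$ at rate $\lambda_i>0$ and back at rate $\mu_i>0$. Let $\pi_i:=\lambda_i/(\lambda_i+\mu_i)$. The receiver earns $q\in(0,1)$ for a correct estimate of state $0$ and $1-q$ for a correct estimate of state $1$. Its default estimate is $0$ at every source, that is,
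$$m_i:=\frac{q\mu_i}{1-q}-\lambda_i>0 .$$

Sender $j$ reports source $i$ at rate $s_{j,i}\ge0$ in state $1$ and $c_{j,i}\ge0$ in state $0$, subject to $\sum_i(s_{j,i}+c_{j,i})\le R_j$. Sender 2 (the leader) commits first and sender 1 (the follower) second. As in [2], the receiver then selects ZOH or the default separately for each source. Ties are broken toward ZOH.

### A. Average Utilities and the Participation Constraint

Let $(s,c)$ be the aggregate rates at source $i$. Let $P_i(s,c)$ be the long-run fraction of time its estimate is $1$, and let $G_i(s,c)$ be the receiver's gain over the default. By [1, Sec. II-A], both vanish when $c<m_i$. When the participation constraint $c\ge m_i$ holds,
$$P_i=\frac{\pi_i s(c+\lambda_i+\mu_i)}{\Delta_i},\qquad G_i=\frac{(1-q)\pi_i s(c-m_i)}{\Delta_i},\tag{1}$$
where $\Delta_i:=\mu_ic+(\lambda_i+c)s$. In this region,
$$\partial_sP_i=\frac{\pi_i\mu_ic(c+\lambda_i+\mu_i)}{\Delta_i^2},\qquad \partial_cP_i=-\frac{\pi_i\mu_is(s+\lambda_i+\mu_i)}{\Delta_i^2}.\tag{2}$$
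The senders receive $J_1=\sum_iP_i$ and $J_2=n-J_1$. The receiver's total gain is $\Gamma:=\sum_iG_i\ge0$.

### B. Stackelberg Game Formulation

**Definition 1.** An *equilibrium* consists of a leader policy that minimizes the follower's optimal payoff, together with any follower best response to it.

Suppose the leader sends only state-$0$ reports, at rates $\mathbf c=(c_1,\dots,c_n)$. By (2), the follower best uses an outlay $x$ at source $i$ by meeting the participation constraint and spending the remainder on state $1$. It earns $F_i(x,c_i)$, where
$$F_i(x,c):=P_i\big((x-(m_i-c)^+)^+,\ \max\{c,m_i\}\big).$$
With all variables nonnegative, define
$$V(\mathbf c):=\max_{\sum x_i\le R_1}\sum_iF_i(x_i,c_i),\qquad V^*:=\min_{\sum c_i\le R_2}V(\mathbf c).$$
Intervention is strictly profitable when $V^*<V(\mathbf 0)$. We write $S(\mathbf c):=\{i:c_i>m_i\}$.

**Lemma 1.** *Equilibria exist. In every equilibrium, the leader's state-$0$ rates $\mathbf c$ satisfy $V(\mathbf c)=V^*$. If also $S(\mathbf c)=\emptyset$, then $\Gamma=0$.*

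*Proof.* Each $P_i$ is upper semicontinuous, so best responses exist. Each $F_i$ is continuous, so $V$ attains its minimum. Since $P_i$ is nondecreasing in $s$, a leader policy with state-$0$ rates $\mathbf c$ concedes at least $V(\mathbf c)$, with equality if it sends no state-$1$ reports. This proves the first two claims.

If $G_i>0$ and $c_i\le m_i$, the follower has raised the aggregate state-$0$ rate above $m_i$. By (2), it would gain by lowering that rate. ∎

Taking $R_2=0$ shows that the follower alone leaves the receiver no gain, whatever its budget. Hence $\Gamma$ is also the benefit of competition over the single-sender benchmark of [1].

## III. Equilibrium Characterization

In this section and the next, $q=1/2$, so $m_i=\mu_i-\lambda_i$. We first bound the follower's payoff at a single source, dropping the source index. We then construct a family of systems and determine the leader's behavior in them.

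### A. Sender 1's Best Response

The follower's payoff curves under silence and under unlimited state-$0$ reporting are
$$f(x):=F(x,0)=2\pi\Big(1-\frac mx\Big)^+,\qquad g(x):=\frac{\pi x}{\mu+x},$$
with $f(0)=0$. By (2), $P\le2\pi$ for all rates.

**Lemma 2.** *If $c\le m$, then $F(x,c)=f(x+c)\ge f(x)$. If $c>m$ and $\rho:=\mu/(c+\lambda)$, then*
$$(1+\rho)g(x)\le F(x,c)\le g(x)+\lambda/c,$$
$$G(x,c)\ge\tfrac12(1-\rho)g(x),\qquad \partial_sP(x,c)\ge(1-\rho)g'(x).$$

*Proof.* The first claim follows from the definition of $F$. For $c>m$, write $\Delta=(\mu+x)(c+\lambda')$, where $\lambda'=\lambda x/(\mu+x)\in[0,\lambda]$. Then
$$F=g\,\frac{c+\lambda+\mu}{c+\lambda'},\qquad G=\frac g2\,\frac{c-m}{c+\lambda'},\qquad\partial_sP=g'\,\frac{c(c+\lambda+\mu)}{(c+\lambda')^2}.$$
The bounds follow from $g\le\pi$ and $c\ge c-m=(1-\rho)(c+\lambda)$. ∎

For a set $S$ of sources, let
$$W(S):=\max_{\sum x_i\le R_1}\Big[\sum_{i\in S}g_i(x_i)+\sum_{i\notin S}f_i(x_i)\Big].$$
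Then $V(\mathbf0)=W(\emptyset)$, and Lemma 2 gives
$$V(\mathbf c)\ge W(S(\mathbf c)),\qquad V^*\le W(S)+\frac{n\sum_i\lambda_i}{R_2}\quad\text{if }R_2>n\max_im_i.\tag{3}$$
For the second bound, the leader places rate $R_2/n$ on each source of $S$.

We use two kinds of sources. A *filler of size* $b\in(0,1/2)$ has
$$\lambda=\frac{b^2}{2(1-2b)},\qquad\mu=\frac{b(1-b)}{2(1-2b)}.$$
Thus $\pi=b$, $m=b/2$, and
$$f(x)=x-\frac{(x-b)^2}{x}\qquad(x\ge b/2).\tag{4}$$
Under silence, a filler returns its full outlay at $x=0$ and $x=b$, and less elsewhere. If $b\le1/8$, then $\mu\le7b/12$, with equality at $b=1/8$.

A *pivot* is specified by $z\in[2/3,7/10]$ through
$$r=\frac{1+2z-z^2}{2z},\quad\pi=\frac{2-r^2}{4-r^2},\quad\mu=\pi z^2,\quad\lambda=\mu\Big(1-\frac{r^2}2\Big).$$
Here $1.36\le r\le1.42$. Whenever $\pi>0$, this is a valid source with $\lambda/(\lambda+\mu)=\pi$ and $m=\mu r^2/2$. Put
$$\xi:=\pi zr,\quad\zeta:=\pi z(1-z),\quad h:=\pi(1-z)^2,\quad d:=\xi-\zeta=\frac{\pi(1+z^2)}2 .$$
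Since $\xi^2=2\pi m$ and $h=2(\pi-\xi)$, expansion gives
$$f(x)=x+h-\frac{(x-\xi)^2}{x}\quad(x\ge m),\qquad g(x)=x+h-\frac{(x-\zeta)^2}{\mu+x}.\tag{5}$$
Unlimited intervention at a pivot therefore leaves the follower's largest surplus over its outlay unchanged at $h$. However, it lowers the outlay that attains this surplus by $d$. The range of $z$ implies
$$m\le\xi\le\pi,\quad\mu\le0.49\pi,\quad0.09\pi\le h\le\frac\pi9,\quad d\le\pi\le1.4d,\quad g(\zeta)\ge0.3\pi.\tag{6}$$

The quantity $d$ is a rational function of $z$ with no pole on $[2/3,7/10]$. It is negative at $2/3$ and exceeds $0.04$ at $7/10$. Bisection thus finds a rational $z$ for which $d$ is within $\eta$ of any prescribed value in $(0,0.04]$, in $O(\log(1/\eta))$ steps.

### B. Sender 2's Optimal Policy

Take positive integers $(a_i)_{i\in I}$ and $(b_j)_{j\in K}$, with $I\ne\emptyset$, and let $N$ be their total. We write $a(X):=\sum_{i\in X}a_i$, and similarly for other vectors. Set
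$$B:=\frac18,\qquad u:=\frac{B}{1000N},\qquad\kappa:=\frac{u^2}B=\frac u{1000N}.$$
The system has $n=|I|+|K|+3$ sources:

- three fillers of size $B$, called *anchors*;
- for each $i\in I$, a pivot with $|d_i-ua_i|\le u/(10|I|)$;
- for each $j\in K$, a filler of size $ub_j$.

For an integer $t\in[0,N]$, the budgets are
$$R_1=R_1(t):=B+\sum_{i\in I}\xi_i+ut,\qquad R_2\ge\bar R:=\frac{3n^2}{u^2}.\tag{7}$$
The rates, $R_1(t)$, and $\bar R$ are rational and computable in polynomial time. For $X\subseteq I$, define the *mismatch*
$$D(X):=\min_{Y\subseteq K}|t+a(X)-b(Y)|\le2N,\qquad D^*:=\max_{X\subseteq I}D(X).$$

Let $\Pi$ be the sum of $\pi_i$ over all sources other than the anchors, and let $U:=R_1+h(I)$. By (6), each pivot has $0.9ua_i\le\pi_i\le2ua_i$. Hence
$$\Pi\le0.002B,\qquad B\le R_1\le1.003B,\qquad U\le1.004B.\tag{8}$$

**Lemma 3.** *Against any leader policy that is silent on the anchors, every best response earns a positive payoff from exactly one anchor, and its outlay $x$ there satisfies $f'(x)\le1.01$. The same holds for every maximizer in $W(X)$, $X\subseteq I$. In every equilibrium, the leader is silent on the anchors.*

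*Proof.* The follower can earn $f(B)=B$ from one anchor, while the sources in $I\cup K$ yield at most $2\Pi$. The anchors must therefore yield at least $0.996B$.

A positive payoff from an anchor requires an outlay above $B/2$, so at most two anchors earn. Two earning anchors yield at most $4B-4B^2/R_1<0.02B$. Thus exactly one earns, and $2B-B^2/x\ge0.996B$. This gives $f'(x)=B^2/x^2\le1.004^2<1.01$.

Now consider an equilibrium with leader state-$0$ rates $\mathbf c$. By (4) and (5), $V(\mathbf c)=V^*\le W(\emptyset)\le U$. If $S(\mathbf c)$ contained all three anchors, (3) would give
$$V(\mathbf c)\ge3g(B/3)=12B/11>U.$$
If it contained one or two, we would have
$$V(\mathbf c)\ge g(B/8)+f(7B/8)=123B/119>U.$$
Hence the leader's state-$0$ rate at each anchor is at most $m$.

Suppose the leader sends reports of either kind at some anchor. Delete all its anchor reports and take a best response to the resulting policy. This response earns from exactly one anchor, which by symmetry we may take to be the given one. Restoring the deleted reports lets the follower earn strictly more there from the same outlay: it keeps the aggregate state-$0$ rate at $m$ and obtains a larger aggregate state-$1$ rate. The deletion therefore strictly benefits the leader, a contradiction. ∎

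The next lemma relates the follower's shortfall from $U$ to the squared mismatch.

**Lemma 4.** *For every $X\subseteq I$,*
$$W(X)\le U-0.75\,\kappa D(X)^2.\tag{9}$$
*If $S(\mathbf c)=X\cup Z$, with $X\subseteq I$ and $Z\subseteq K$, and $\rho_i:=\mu_i/(c_i+\lambda_i)$, then*
$$V(\mathbf c)\ge U-1.01\,\kappa\,(D(X)+0.1)^2+\frac{ub(Z)}{25}+0.3\sum_{i\in X}\pi_i\rho_i.\tag{10}$$

*Proof.* Take a maximizer $\mathbf x$ in $W(X)$. By Lemma 3, exactly one anchor earns. Its payoff is strictly increasing, so the whole budget is spent, and sources that earn nothing receive nothing. Let $Y\subseteq K$ be the set of earning fillers. Let $T$ consist of the earning anchor, $Y$, and all pivots. Define reference outlays $\bar x_i$ equal to $B$ on the anchor, $ub_i$ on $Y$, $\zeta_i$ on $X$, and $\xi_i$ on $I\setminus X$.

Put $h_i=0$ for fillers. By (4) and (5), each $i\in T$ yields
$$x_i+h_i-(x_i-\bar x_i)^2/w_i.$$
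Here $w_i=\mu_i+x_i$ for $i\in X$, and $w_i=x_i$ for every other source with $x_i>0$. For a pivot outside $X$ with $x_i=0$, we take $w_i=\xi_i^2/h_i\le12\pi_i$. Thus $w(T)\le R_1+12\Pi\le1.03B$, and the Cauchy–Schwarz inequality gives
$$U-W(X)=\sum_{i\in T}\frac{(x_i-\bar x_i)^2}{w_i}\ge\frac{\big(ut+d(X)-ub(Y)\big)^2}{1.03B}.$$
If $D(X)\ge1$, the numerator is at least $u^2(D(X)-0.1)^2\ge0.81u^2D(X)^2$. This proves (9), the case $D(X)=0$ being immediate.

For (10), let $Y$ attain $D(X)$ and put $p:=ub(Z)\le0.001B$. Let the follower spend $\zeta_i$ on $X$, $\xi_i$ on $I\setminus X$, $ub_j$ on $Y\setminus Z$, and $ub_j/4$ on $Z$. It places the remainder $B+e$ on one anchor, where
$$|e|\le u(D(X)+0.1)+p,\qquad u(D(X)+0.1)\le0.0021B.$$
By Lemma 2 and (4)–(6), the payoffs compare with the outlays as follows.

- Each pivot yields at least its outlay plus $h_i$. Each pivot in $X$ yields a further $0.3\pi_i\rho_i$.
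- Each filler in $Y\setminus Z$ yields at least its outlay.
- A filler of size $b\le1/8$ has $g(b/4)\ge0.3b$. Hence the fillers in $Z$ together yield at least their outlay plus $p/20$.
- The anchor falls short of its outlay by at most $e^2/(B+e)\le1.01\kappa(D(X)+0.1)^2+0.006p$.

Summing these bounds proves (10). ∎

**Theorem 1.** *For the system above, with $q=1/2$ and any budgets satisfying (7), the following hold.*

1. *If $D(\emptyset)=1$ and $D(X)=0$ for all $X\neq\emptyset$, then $V^*=V(\mathbf0)$, and $\Gamma=0$ in every equilibrium.*
2. *Suppose some $i\in I$ satisfies $1\le D^*\le a_i$, and $D(X)\le D^*/2$ whenever $i\notin X$. Then $V(\mathbf0)-V^*\ge u^2$, and $\Gamma\ge ua_i/8$ in every equilibrium.*

*Proof.* In both cases $D^*\ge1$. All transition rates are below $1$, so the error term in (3) is at most $u^2/3\le0.05\kappa$. Together with (9), this gives
$$V^*\le U-0.7\kappa(D^*)^2.\tag{11}$$
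Fix an equilibrium. By Lemma 3, $S(\mathbf c)=X\cup Z$ with $X\subseteq I$ and $Z\subseteq K$. Lemma 1, (10), and (11) imply
$$\frac{ub(Z)}{25}+0.3\sum_{j\in X}\pi_j\rho_j\le\kappa\big[1.01(D(X)+0.1)^2-0.7(D^*)^2\big].\tag{12}$$

*Part 1.* If $X\ne\emptyset$, the right side of (12) is negative, so $X=\emptyset$. The right side is then less than $\kappa\le u/1000$, so $Z=\emptyset$. By (3), $V^*=V(\mathbf c)\ge V(\mathbf0)$, and Lemma 1 gives $\Gamma=0$.

*Part 2.* If $i\notin X$, then $D(X)+0.1\le0.6D^*$, and the right side of (12) is negative. Hence $i\in X$. The same estimate in (10), applied to $\mathbf c=\mathbf0$, gives $V(\mathbf0)\ge U-0.37\kappa(D^*)^2$. By (11), $V(\mathbf0)-V^*\ge0.33\kappa\ge u^2$.

Since $D^*\le a_i\le N$, the right side of (12) is at most $\kappa(D^*)^2\le ua_i/1000$. As $\pi_i\ge0.9ua_i$, we obtain $\rho_i<0.01$.

The follower sends no state-$0$ reports at source $i$, since that rate could profitably be moved to the earning anchor. Let $s$ be the aggregate state-$1$ rate at source $i$. Moving rate from the earning anchor to source $i$ cannot be profitable. Lemmas 2 and 3 therefore give
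$$1.01\ge\partial_sP_i(s,c_i)\ge0.99\,g_i'(s)\ge\frac{0.99}{0.49}\Big(1+\frac s{\mu_i}\Big)^{-2}.$$
Thus $(1+s/\mu_i)^2\ge2$, and $g_i(s)\ge(1-2^{-1/2})\pi_i\ge0.29\pi_i$. By Lemma 2,
$$\Gamma\ge G_i(s,c_i)\ge\tfrac12(0.99)(0.29)(0.9)\,ua_i\ge ua_i/8.\qquad∎$$

The leader profits here by releasing an amount of the follower's budget that no combination of fillers absorbs exactly. The entry subsidy identified in [1] thus becomes the leader's instrument. That same subsidy keeps the leader away from the anchors, however large $R_2$ is.

## IV. Receiver Benefit from Competition

For fixed sources, let
$$\mathcal E:=\{R_1>0:\ V^*<V(\mathbf0)\text{ for some }R_2\}.$$
For one source, $\mathcal E=(R_1^{\rm crit},\infty)$ by [1, Theorem 1]. The next theorem determines the order of growth of the number of thresholds needed in general.

**Theorem 2.** *Let $q=1/2$.*

1. *For every $n\ge5$, there are $n$ sources, a number $\bar R$, and increasing budgets $R_1(t)$, $t=0,\dots,2^{n-3}-2$, with the following property for all $R_2\ge\bar R$. At even $t$, intervention is strictly profitable and $\Gamma>0$ in every equilibrium. At odd $t$, silence is optimal and $\Gamma=0$ in every equilibrium. In particular, $\mathcal E$ has at least $2^{n-4}$ connected components.*
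2. *For any $n$ sources, $\mathcal E$ has at most $9^n$ connected components.*

*Proof. Part 1.* Use one pivot with $a_1=1$, and let $b_j=2^j$ for $j=1,\dots,n-4$. The sums $b(Y)$ are exactly the even integers from $0$ to $2^{n-3}-2$.

For even $t$, we have $D(\emptyset)=0$ and $D(\{1\})=1$, so Part 2 of Theorem 1 applies. For odd $t$, we have $D(\emptyset)=1$ and $D(\{1\})=0$, so Part 1 applies. Since $V^*$ is nonincreasing in $R_2$, silence is optimal at odd $t$ for every $R_2$. Hence $R_1(t)\in\mathcal E$ exactly when $t$ is even.

*Part 2.* By (3), $\mathcal E=\{R_1:W(S)<W(\emptyset)\text{ for some }S\}$. Each $W(S)$ is continuous in $R_1$, so $\mathcal E$ is open.

Take a maximizer in $W(S)$, and let $T$ be its set of earning sources. Each $i\in T$ yields $w_i-v_i^2/(x_i+e_i)$, where $v_i>0$. The triple $(w_i,v_i^2,e_i)$ equals $(\pi_i,\pi_i\mu_i,\mu_i)$ on $S$ and $(2\pi_i,2\pi_im_i,0)$ outside $S$. If $T\neq\emptyset$, the whole budget goes to $T$ and the marginal payoffs on $T$ agree. Therefore
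$$W(S)=w(T)-\frac{v(T)^2}{R_1+e(T)}.$$

Including the zero function for $T=\emptyset$, at most $3^n$ functions of $R_1$ arise as $S$ and $T$ vary. Two distinct ones agree at no more than two points, so the crossings cut $(0,\infty)$ into at most $9^n$ open intervals. On each interval, continuity forces every $W(S)$ to follow a single function, and the order of the functions is constant. Each interval thus lies in $\mathcal E$ or is disjoint from it. Every component of the open set $\mathcal E$ contains one of these intervals. ∎

Many thresholds need not imply a hard decision, since the alternation above is only a parity test. To obtain hardness, we use Generalized Subset Sum. Given integer vectors $\mathbf a,\mathbf b$ and an integer $\tau_0$, it asks whether some binary vector $\mathbf x$ satisfies $\mathbf a\cdot\mathbf x+\mathbf b\cdot\mathbf y\ne\tau_0$ for every binary vector $\mathbf y$. This problem is $\Sigma_2^p$-complete [10], [11].

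**Theorem 3.** *For $q=1/2$ and rational data encoded in binary, it is $\Sigma_2^p$-hard to distinguish the following cases.*

- *Yes: $V^*<V(\mathbf0)$, and $\Gamma\ge6\times10^{-6}$ in every equilibrium.*
- *No: $V^*=V(\mathbf0)$, and $\Gamma=0$ in every equilibrium.*

*The reduction outputs a number $\bar R$ such that the same case holds for every $R_2\ge\bar R$.*

*Proof.* By complementing variables and dropping zero coefficients, we write Generalized Subset Sum as follows. Given positive integers $a_1,\dots,a_k$ and $b_1,\dots,b_l$ and an integer $\tau$, is there a *witness* $X'\subseteq\{1,\dots,k\}$ with $\tau+a(X')\ne b(Y)$ for all $Y\subseteq\{1,\dots,l\}$?

If $\tau<0$, the empty set is a witness, so we may assume $\tau\ge0$. Appending one sufficiently large number to both lists preserves the answer and ensures $k\ge1$. By doubling, we may assume that all the numbers are even.

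Let $M:=\tau+\sum_{i=1}^ka_i+\sum_{j=1}^lb_j+2$. Apply Section III-B with $t=kM$, $I=\{0,\dots,k\}$, and $a_0:=9kM+\tau$. The filler numbers are:

- $b_1,\dots,b_l$;
- $2k$ *gates*, namely $M+a_1,\dots,M+a_k$, one copy of $M+1$, and $k-1$ copies of $M$;
- the number $L:=10kM$.

The filler numbers other than $L$ sum to less than $3kM$. Consequently, $t\le N\le23kM$.

First suppose $0\notin X$. If $X\ne\emptyset$, the gates $M+a_i$, $i\in X$, and $k-|X|$ copies of $M$ sum to $t+a(X)$. Hence $D(X)=0$. Now let $X=\emptyset$. A selection containing $L$ or at least $k$ gates sums to at least $kM+1$, and this value is attained. Every other selection sums to at most $kM-1$. Thus $D(\emptyset)=1$.

Next suppose $X=\{0\}\cup X'$. Then
$$t+a(X)=L+\tau+a(X')\in[L,L+M-2].$$
A selection that omits $L$, or contains both $L$ and a gate, misses this value by at least $2$. The remaining selections miss it by the even numbers $|\tau+a(X')-b(Y)|$, $Y\subseteq\{1,\dots,l\}$. Hence $D(X)=0$ if $X'$ is not a witness, and $2\le D(X)\le M$ if it is.

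If there is no witness, Part 1 of Theorem 1 applies. Otherwise Part 2 applies with $i=0$. It gives $V(\mathbf 0)-V^*\ge u^2$ and
$$\Gamma\ge\frac{ua_0}8=\frac{a_0}{64000N}\ge\frac9{23\cdot64000}>6\times10^{-6}.\qquad∎$$

We have not optimized the constant. The theorem shows that approximating the equilibrium gain within any multiplicative factor, or within a small absolute error, is $\Sigma_2^p$-hard. Unless the polynomial hierarchy collapses to NP, a benefit from competition does not even admit certificates that can be checked in polynomial time.

## V. Complexity of the Intervention Decision

The leader's advantage $u^2$ in Theorem 3 is exponentially small. To measure the role of accuracy, let $\mathrm{INT}(\varepsilon)$ be the promise problem of distinguishing $V(\mathbf0)-V^*\ge\varepsilon$ (yes) from $V(\mathbf0)=V^*$ (no). Its input consists of rational $q$, transition rates, and budgets.

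**Theorem 4.**

1. *If $\varepsilon>0$ is part of the input and is encoded in binary, $\mathrm{INT}(\varepsilon)$ is $\Sigma_2^p$-complete.*
2. *For every fixed $\delta>0$, $\mathrm{INT}(n^{-\delta})$ is NP-complete. Hardness holds with $q=1/2$, all numerators and denominators polynomially bounded, and every $(\lambda_i,\mu_i)$ within one percent of $(2,3)$.*
3. *For rational $\eta\in(0,1]$, a feasible $\hat{\mathbf c}$ with $V(\hat{\mathbf c})\le V^*+1+\eta$ can be computed in time polynomial in the input length and $1/\eta$. For every fixed $\varepsilon>1$, $\mathrm{INT}(\varepsilon)$ is solvable in polynomial time.*

*Proof.* We begin with two facts that hold for every $q$. First, each $F_i$ is $\Lambda$-Lipschitz in each argument, where
$$\Lambda:=\max_i\frac{m_i+\lambda_i+\mu_i}{\mu_im_i}.$$
Indeed, (2) and $\Delta_i\ge\mu_ic$ give $\partial_sP_i\le\Lambda$. Likewise, $\Delta_i^2\ge\lambda_is\,m_i(\mu_i+s)$ gives $|\partial_cP_i|\le1/m_i\le\Lambda$.

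Second, fix a rational $\omega>0$. For each attainable payoff level $v\in\{0,\omega,2\omega,\dots\}\cap[0,1]$, let $\chi_i(v,c)$ be the least $x$ with $F_i(x,c)\ge v$. It is obtained by solving a linear equation. Define
$$\tilde V(\mathbf c):=\max\Big\{\sum_iv_i:\ \sum_i\chi_i(v_i,c_i)\le R_1\Big\}.\tag{13}$$
Then $V-n\omega\le\tilde V\le V$. Dynamic programming over the total payoff level evaluates $\tilde V$ in time polynomial in the input length and $1/\omega$.

*Part 1.* Hardness follows from the proof of Theorem 3 with $\varepsilon=u^2$. For membership, restrict all rates and outlays to multiples of $\varepsilon/(8n\Lambda)$. Rounding one vector down preserves feasibility and changes the total payoff by at most $\varepsilon/8$. Hence yes instances satisfy, and no instances violate, the following statement about feasible grid vectors:
$$\exists\,\mathbf c,\mathbf x^0\ \ \forall\,\mathbf x:\quad\sum_iF_i(x_i^0,0)-\sum_iF_i(x_i,c_i)\ge\varepsilon/2.$$

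*Part 2.* For membership, take $\varepsilon=n^{-\lceil\delta\rceil}$ and $\omega=\varepsilon/(8n)$. Guess a grid vector $\mathbf c$ and test whether $\tilde V(\mathbf0)-\tilde V(\mathbf c)\ge\varepsilon/2$.

For hardness, we reduce from Vertex Cover [12]. Take a graph on $\{1,\dots,\nu\}$ with at least one edge, and a bound $1\le k\le\nu$. Put $\sigma_v:=v+2\nu v^2\le3\nu^3$ and $T:=13\nu^3$. For $v\ne w$, the sum $\sigma_v+\sigma_w$ determines $v+w$ and $v^2+w^2$, and hence $\{v,w\}$.

Create a source labeled $\sigma_v$ for each vertex $v$, and one labeled $T-\sigma_v-\sigma_w$ for each edge $vw$. Add at least $10k+3$ dummy sources labeled $2T$. Three vertex labels sum to less than $T$, and two edge labels sum to more than $T$. Thus three distinct sources have labels summing to $T$ exactly when they are an edge and its endpoints. Call such a triple *tight*.

In this part, let $u:=1/(10^4kT)$. Make the source labeled $\tau_i$ a filler of size $b_i:=2/5+u\tau_i$, and set
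$$R_1:=\frac65+uT,\qquad R_2:=2k.$$
Then $0\le b_i-2/5\le1/(5000k)$, so $(\lambda_i,\mu_i)$ is within one percent of $(2/5,3/5)$. Multiplying all rates and budgets by $5$ changes no payoff and gives the form in the theorem.

The sizes in a tight triple sum to $R_1$, so (4) gives $V(\mathbf0)=R_1$. For $c\in[1,2]$, (1) becomes
$$F_i(x,c)=\frac{\alpha x}{1+\beta x},\qquad\alpha-1=\frac{1-3b_i+b_i/c}{1-b_i},\qquad\beta=\frac{\lambda_i+c}{\mu_ic}\in[1,3].\tag{14}$$

Suppose $C$ is a vertex cover with $|C|\le k$. Let the leader use rate $2$ on $C$ and remain silent elsewhere. On $C$ we have $\alpha\le1$, so $F_i(x,2)\le x-x^2/3$ for $x\le R_1$.

An optimal follower allocation spends the whole budget on earning sources. Let $A$ be the set of earning sources outside $C$. Each takes an outlay above $1/5$, so $|A|\le6$. If $|A|=3$, then $A$ is not tight, and $R_1-b(A)$ is a nonzero integer multiple of $u$. Otherwise $|R_1-b(A)|>1/3$. By (4) and the Cauchy–Schwarz inequality,
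$$R_1-V^*\ge\frac13\Big[\sum_{i\in C}x_i^2+\sum_{i\in A}(x_i-b_i)^2\Big]\ge\frac{(R_1-b(A))^2}{3(k+6)}\ge\frac{u^2}{3(k+6)}.$$
This bound does not depend on the number of dummies. Polynomially many dummies therefore make it at least $n^{-\delta}$.

Now suppose there is no such cover, and let $\mathbf c$ be feasible. If $S(\mathbf c)$ is disjoint from some tight triple, then $V(\mathbf c)\ge R_1$. Otherwise $|S(\mathbf c)|\ge k+1$, since its vertices together with one endpoint of each of its edges form a cover. Some $i\in S(\mathbf c)$ then has $c_i\le\bar c:=2k/(k+1)$. Also, $|S(\mathbf c)|\le10k$, so three dummies lie outside $S(\mathbf c)$.

Let $y:=1/(25k)$. At $c=\bar c$, (14) gives
$$\alpha-1=\frac{b_i/(2k)-\frac52(b_i-\frac25)}{1-b_i}\ge\frac{0.33}k\ge8y.$$
Since $F_i(y,\cdot)$ is nonincreasing on $[m_i,\infty)$,
$$F_i(y,c_i)-y\ge\frac{5y^2}{1+3y}>4y^2.$$
Split the remaining budget $R_1-y$ equally among the three dummies. By (4), their total payoff falls short of this outlay by at most
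$$\frac{(y+5uT)^2}{R_1-y}\le2y^2.$$
Hence $V(\mathbf c)>R_1$. In all cases $V(\mathbf c)\ge R_1$, so $V^*=V(\mathbf0)$.

*Part 3.* Assume $R_1>0$, since otherwise silence is optimal. Let $\omega:=\eta/(4n)$. For $\theta\ge0$, define
$$H_i(\theta,c):=\max_v\{v-\theta\chi_i(v,c)\}\in[0,1],\qquad\mathcal L(\theta,\mathbf c):=\theta R_1+\sum_iH_i(\theta,c_i).$$
By linear programming duality, $\min_\theta\mathcal L(\theta,\mathbf c)$ is the value of the relaxation of (13) in which each source may mix payoff levels. This program has $n+1$ constraints besides nonnegativity, so a basic optimal solution mixes at no more than one source. Discarding that source gives
$$\tilde V(\mathbf c)\le\min_{\theta\ge0}\mathcal L(\theta,\mathbf c)\le\tilde V(\mathbf c)+1.\tag{15}$$

Restrict $c_i$ to $0$ and the grid $m_i+j\omega/\Lambda$, $j=0,1,\dots$. Replacing a rate below $m_i$ by $0$ cannot increase $V$. Rounding the other rates down shows that some feasible restricted vector $\mathbf c^\circ$ has $V(\mathbf c^\circ)\le V^*+n\omega$.

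Since $\mathcal L(0,\mathbf c^\circ)\le n$, a minimizing $\theta$ for $\mathbf c^\circ$ lies in $[0,n/R_1]$. Rounding it up to a multiple of $n\omega/R_1$ increases $\mathcal L$ by at most $n\omega$. We enumerate these $O(1/\omega)$ values of $\theta$.

For each $\theta$, each source $i$, and each multiple $\ell$ of $\omega$ in $[0,1+\omega]$, find the least restricted $c_i\le R_2$ with $H_i(\theta,c_i)\le\ell$, if one exists. This is done by testing $0$ and then bisecting, because $H_i(\theta,\cdot)$ is nonincreasing on $[m_i,\infty)$. Dynamic programming then minimizes $\theta R_1+\sum_i\ell_i$ subject to $\sum_ic_i\le R_2$.

Let $\hat{\mathbf c}$ be the best solution over all enumerated $\theta$. By (15),
$$V(\hat{\mathbf c})\le n\omega+\theta R_1+\sum_i\ell_i\le3n\omega+\min_{\theta'\ge0}\mathcal L(\theta',\mathbf c^\circ)\le V^*+1+\eta.$$

Finally, for fixed $\varepsilon>1$, choose $\eta\le\min\{1,(\varepsilon-1)/2\}$. The difference $V(\mathbf0)-V(\hat{\mathbf c})$ is at least $\eta$ on yes instances and at most $0$ on no instances. The values $\tilde V$ estimate this difference within $\eta/4$. ∎

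Measured per source, the leader's problem can thus be solved in polynomial time with error $2/n$, whereas error $n^{-1-\delta}$ is NP-hard for every fixed $\delta>0$. Parts 1 and 2 also show that $\Sigma_2^p$-hardness of the intervention decision requires stakes below every inverse polynomial, unless $\mathrm{NP}=\Sigma_2^p$.

## VI. Numerical Results

Two sources already separate the leader's benefit from the receiver's. Let $q=1/2$ and $R_1=2$. Source 1 has $(\lambda_1,\mu_1)=(2,3)$, as in [1], and source 2 has $(\lambda_2,\mu_2)=(3/2,3)$. Under silence, the follower can afford only one source, so $V(\mathbf0)=f_1(2)=2/5$.

Let $R_2\ge50$, and consider $\mathbf c=(R_2,0)$. The follower's marginal payoff at source 1 is then below $0.15$. At source 2, it is at least $1/4$ whenever that source earns. The follower therefore uses a single source, and
$$V(R_2,0)=\max\Big\{\frac{4(R_2+5)}{25R_2+20},\ \frac16\Big\}<\frac{11}{60}.$$

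This leader policy is optimal. Indeed, a policy with $1\notin S(\mathbf c)$ concedes at least $2/5$. One with $S(\mathbf c)=\{1,2\}$ concedes at least $g_1(1)+g_2(1)=11/60$. One with $S(\mathbf c)=\{1\}$ concedes at least the displayed maximum.

At $R_2=50$, the follower stays with source 1, and $\Gamma=49/635\approx0.077$. For $R_2>100$, it moves to source 2, where the participation constraint binds, and $\Gamma=0$. Full-budget intervention is then optimal and strictly better than silence, yet it gives the receiver nothing. By [1, Theorem 2], this cannot happen with one source. The equilibrium for $R_2>100$ is not unique: the policy $(100,0)$ is also optimal and leaves the follower indifferent between the sources.

## VII. Conclusion

We established limits on extending the threshold description of [1] to many sources, under Poisson reporting and the ZOH-or-default receiver. With equal state weights, the single follower threshold is replaced by $2^{\Theta(n)}$ thresholds in the worst case. The receiver's exact equilibrium gain is $\Sigma_2^p$-hard to approximate, even when the leader's budget is arbitrarily large. The leader's total payoff can be optimized efficiently within any fixed additive error above $1$, while error $n^{-\delta}$ is NP-hard. Fixed additive errors of at most $1$ remain open, as does the complexity of the receiver's gain in approximate equilibria.
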